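\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{hypo}[thm]{Hypothesis}
\theoremstyle{definition}
\newtheorem{de}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\begin{document}
\title[A criterion for the almost sure CLT]{A necessary and sufficient condition for the almost sure central limit theorem of the second moment estimator in a Gaussian AR(1) model}
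\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the second moment estimator of Chen, Tian and Li for an AR(1) model with coefficient in $(0,1)$. The noise is any centered ergodic stationary Gaussian sequence for which the stationary variance has a positive derivative in the coefficient, as happens when the noise covariance $\rho$ is nonnegative. We normalize by the exact standard deviation of the stationary sum of squares, and characterize the noises and averaging weights for which the almost sure central limit theorem holds: a fourth moment condition must hold on average, and an explicit series must converge. For logarithmic weights it suffices that $\sum_{k\le n}\rho(k)^2=n^{o(1)}$, and this is necessary when $\rho$ is eventually nonincreasing. For every $\eta>0$ we construct a noise with $0<\rho(k)\le Ck^{-1/2+\eta}$ for which the estimator is asymptotically normal, with a polynomial Berry-Ess\'een bound, while its logarithmic averages diverge almost surely.
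\end{abstract}

\maketitle

\section{Introduction}
Consider the autoregressive model
\begin{equation}\label{model}
X_t=\theta X_{t-1}+\xi_t,\quad t\ge1,\qquad X_0=0,
\end{equation}
where $0<\theta<1$ and $(\xi_t,t\in\Z)$ is a centered stationary Gaussian sequence with known covariance $\rho$ and $\rho(0)=1$. The stationary solution $Y_t=\sum_{j\ge0}\theta^j\xi_{t-j}$ has variance $f(\theta)=\sum_{i,j\ge0}\theta^{i+j}\rho(i-j)$. Chen, Tian and Li \cite{CTL} introduced the estimator
\begin{equation}\label{estimator}
\tilde\theta_n=f^{-1}\Big(\frac1n\sum_{t=1}^nX_t^2\Big)
\end{equation}
for noises such that
\begin{equation}\label{rv}
\rho(k)=L(k)k^{2H-2},\quad k\ge1,\qquad H\in(\tfrac12,1),
\end{equation}
with $L$ positive and slowly varying. Under some further regularity of $L$ they proved strong consistency. For $H<\frac34$ they also proved asymptotic normality, a Berry-Ess\'een bound, and an almost sure central limit theorem (ASCLT) with the logarithmic weights $1/k$.

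The ASCLT goes back to Brosamler \cite{Bro} and Schatte \cite{Sch}. For independent summands, its relation to the convergence of the averaged laws is studied in \cite{BD}, and examples separating it from the central limit theorem are given in \cite{BDM,Lif}. General weights are treated in \cite{BC,Hor}. In particular, H\"ormann \cite{Hor} showed for i.i.d.\ sums and regular weights that the boundary of validity lies close to Ces\`aro averaging. For functionals of Gaussian sequences, Bercu, Nourdin and Taqqu \cite{BNT} gave a sufficient condition, which is the one used in \cite{CTL} and also covers fractional Gaussian noise with $H=\frac34$. Non-Gaussian limits are treated in \cite{AN}, and further sufficient conditions are obtained in \cite{MRZ}. We know of no earlier necessary and sufficient condition for sums of squares of a general stationary Gaussian sequence.

In this paper we determine how far the ASCLT of \cite{CTL} can be extended, both in the noise and in the weights. Put
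\[
\ell(n)=\sum_{k=0}^{n-1}\rho(k)^2 .
\]
We replace \eqref{rv} by the following assumption.

\begin{hypo}\label{hyp}
$\ell(n)=o(n)$, and $f'>0$ on $(0,1)$.
\end{hypo}

The first condition says exactly that the noise is ergodic. The second makes \eqref{estimator} meaningful and holds whenever $\rho\ge0$. Thus \eqref{rv} implies both. We set $\tilde\theta_n=\frac12$ if the sample second moment is not in $f((0,1))$. Define
\[
S_n=\sum_{t=1}^n\big(Y_t^2-f(\theta)\big),\qquad s_n^2=\E S_n^2,\qquad F_n=\frac{S_n}{s_n},\qquad
G_n=\frac{nf'(\theta)(\tilde\theta_n-\theta)}{s_n}.
\]
Under \eqref{rv} with $H<\frac34$, the ratio $s_n/\sqrt n$ converges. Then $G_n$ is the statistic of \cite{CTL} up to a factor tending to one, which does not affect the ASCLT.

By \emph{weights} we mean numbers $d_n\ge0$ with $D_n=d_1+\dots+d_n\to\infty$ and $d_n/D_n\to0$. We study the random measures
\[
\mu_n=\frac1{D_n}\sum_{k=1}^nd_k\,\delta_{G_k}.
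\]
The ASCLT is the statement that, almost surely, $\mu_n\to\mathcal N(0,1)$ weakly. Since $\mu_n$ has an atom of mass at least $d_n/D_n$, the requirement $d_n/D_n\to0$ is necessary for any continuous limit law.

We shall see that $\Var(S_n/n)$ has the order $1/q(n)$, where
\[
q(n)=n/\ell(n)\ge1 .
\]
So $q(n)$ is an effective sample size. The criterion compares the growth of $q(n)$ with that of $D_n$.

\begin{de}
The \emph{cells} and the \emph{blocks} are the sets
\[
\cC_j=\{n:2^j\le q(n)<2^{j+1}\},\qquad \cB_i=\{n:2^i<D_n\le2^{i+1}\}.
\]
The total weight of $\cB_i$ is asymptotic to $2^i$. For large $i$, let $\pi_i$ be the probability measure on $\cB_i$ proportional to $(d_n)$. For $0<\eps<1$, let $N_i(\eps)$ be the least number of cells whose union has $\pi_i$-measure at least $\eps$.
\end{de}

Finally, let $T_n=(\rho(s-t))_{1\le s,t\le n}$, and let $\kappa_n=\|T_n\|_{\op}/\|T_n\|_{\HS}$ be the ratio of its operator norm to its Hilbert-Schmidt norm. Our main result is the following.

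\begin{thm}\label{main}
Assume Hypothesis~\ref{hyp}. Let $(d_n)$ be weights and $\nu$ a probability measure on $\R$. Then $\mu_n\to\nu$ weakly almost surely if and only if both of the following hold:
\begin{enumerate}
\item[(A)] $D_n^{-1}\sum_{k\le n}d_k\,\mathrm{Law}(F_k)\to\nu$ weakly;
\item[(B)] $\sum_i\exp(-N_i(\eps))<\infty$ for every $\eps\in(0,1)$.
\end{enumerate}
If \textup{(B)} fails, then almost surely $(\mu_n)$ has no weak limit. For $\nu=\mathcal N(0,1)$, condition \textup{(A)} is equivalent to each of
\begin{equation}\label{fourth}
\frac1{D_n}\sum_{k=1}^nd_k\,\E F_k^4\to3,\qquad\qquad \frac1{D_n}\sum_{k=1}^nd_k\kappa_k\to0 .
\end{equation}
\end{thm}

In particular, the validity of the ASCLT does not depend on $\theta$. For logarithmic weights, regular variation can be dropped altogether, and so can square summability.

\begin{thm}\label{logthm}
Assume Hypothesis~\ref{hyp} and let $d_n=1/n$. If $\ell(n)=n^{o(1)}$, then the ASCLT holds. If $\rho(k)$ is nonincreasing for large $k$, then the ASCLT holds only if $\ell(n)=n^{o(1)}$.
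\end{thm}

This covers every noise satisfying Hypothesis~\ref{hyp} with $|\rho(k)|\le k^{-1/2+o(1)}$, including \eqref{rv} with $H=\frac34$ and any $L$. The exponent $\frac12$ cannot be lowered, even if one assumes in addition a central limit theorem with a polynomial rate. Below, $Z$ is a standard normal variable.

\begin{thm}\label{counter}
Let $\rho_0$ be a covariance function with $\rho_0(0)=1$ which satisfies \eqref{rv} with $H<\frac34$, and let $0<\eta<\frac14$. There are a covariance function $\rho$ satisfying Hypothesis~\ref{hyp} and constants $z,c>0$ with the following properties.
\begin{enumerate}
\item[(i)] $0<\rho(k)\le Ck^{-1/2+\eta}$ for $k\ge1$, and $\rho(k)=z\rho_0(k)$ for all but $O(n^{1-c})$ of the lags $1\le k\le n$.
\item[(ii)] For every $\theta\in(0,1)$, the estimator is strongly consistent and
\[
\sup_{x\in\R}|P(G_n\le x)-P(Z\le x)|=O(n^{-c}).
\]
\item[(iii)] For every $\theta\in(0,1)$ and $d_n=1/n$, almost surely $(\mu_n)$ has no weak limit.
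\end{enumerate}
\end{thm}

For the noises of \cite{CTL}, the criterion shows how much heavier than $1/n$ the weights may be. Let $\nu_H$ be $\mathcal N(0,1)$ if $H\le\frac34$, and the Rosenblatt law with unit variance and self-similarity index $2H-1$ if $H>\frac34$.

\begin{thm}\label{weights}
Assume \eqref{rv} with $H\in(\frac12,1)$. Let $(d_n)$ be weights for which $nd_n/D_n$ is eventually nonincreasing. Then $\mu_n\to\nu_H$ weakly almost surely if and only if
\begin{equation}\label{kolm}
\frac{nd_n}{D_n}\log\log D_n\to0 .
\end{equation}
\end{thm}

\begin{rem}
Theorem~\ref{weights} is a long memory counterpart of the results of \cite{Hor}. If $nd_n/D_n=(\log\log n)^{-\beta}$ for large $n$, with $\beta>0$, then $\log D_n\sim\log n/(\log\log n)^\beta$, and \eqref{kolm} holds exactly when $\beta>1$.
\end{rem}

\begin{rem}
If every nonempty cell is given total weight one, then $N_i(\eps)\ge\eps2^{i-1}$ for large $i$, and (B) holds. With these weights every limit theorem in law for $F_n$ has an almost sure version. This applies in particular to the noise of Theorem~\ref{counter}. The idea of adapting the weights to the dependence is that of \cite{BC}.
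\end{rem}

Next, we give two more examples with $d_n=1/n$. They are verified in Section~\ref{sec:ex}.

\begin{ex}\label{ex1}
Let $\rho(k)$ be proportional to $\sum_{j\ge1}2^{j-j^2}(1-4^{-j^2}|k|)_+$. The ASCLT holds, although $G_n$ does not converge in law to $Z$.
\end{ex}

\begin{ex}\label{ex2}
Let $\beta>0$. Choose $M_0=1$ and $M_j\ge16M_{j-1}$ with $\log M_j=\exp(j/(\log j)^\beta)$ for large $j$, and put
\[
\rho(k)=\sum_{j\ge1}2^{-j}\,\mathbf 1_{\{2^j\mid k\}}\,(1-|k|/M_j)_+ .
\]
Then $G_n\to Z$ in law and $N_i(\eps)\to\infty$ for all $\beta$ and $\eps$, but the ASCLT holds if and only if $\beta>1$. So the series in (B) is needed even for logarithmic weights.
\end{ex}

Condition (B) resembles Prokhorov's block criterion for the strong law of large numbers. The proof shows that distinct cells behave like independent trials at the exponential scale, however slow the normal approximation may be. The upper bound comes from almost orthogonality of the quadratic forms $F_n$. The lower bound comes from their convexity and the Gaussian correlation inequality.

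Throughout, $C$ and $c$ denote positive constants that may change between occurrences and do not depend on the running indices. We write $x\asymp y$ for $cy\le x\le Cy$.

\section{Preliminary}
This section collects the known results that we use. Let $g,g'$ be independent standard Gaussian vectors in a Euclidean space, and put $g_t=tg+\sqrt{1-t^2}\,g'$ for $0\le t\le1$.

The first result is the Gaussian correlation inequality of Royen \cite{Roy}; see also \cite{LM}.

\begin{thm}\label{gci}
If $K_1,\dots,K_m$ are closed convex sets, symmetric about the origin, then $P(g\in\bigcap_jK_j)\ge\prod_jP(g\in K_j)$.
\end{thm}

The next two formulas are the Maurey-Pisier inequality \cite{Pis} and the Gaussian covariance identity (see \cite{HPS}).

\begin{thm}
Let $h,h_1,h_2$ be locally Lipschitz functions whose gradients have polynomial growth. There is an absolute constant $C$ such that, for $p\ge2$,
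\begin{equation}\label{pisier}
\|h(g)-\E h(g)\|_p\le C\sqrt p\,\big\||\nabla h(g)|\big\|_p .
\end{equation}
Moreover,
\begin{equation}\label{covid}
\Cov(h_1(g),h_2(g))=\int_0^1\E\langle\nabla h_1(g),\nabla h_2(g_t)\rangle\,dt .
\end{equation}
\end{thm}

The following facts on the second Wiener chaos can be found in \cite[Chapters 2 and 5]{NP}. The last one is the quantitative form of the fourth moment theorem of Nualart and Peccati.

\begin{thm}\label{chaos}
Let $A$ be a symmetric matrix with $2\tr A^2=1$, and let $F=\langle g,Ag\rangle-\tr A$. Then $\E F^2=1$, $\E F^8$ is bounded by an absolute constant, and
\[
\E F^4=3+48\tr A^4,\qquad d_{TV}(F,Z)\le\sqrt{\E F^4-3}.
\]
\end{thm}

We also need the Cotlar-Stein lemma \cite[Chapter VII, \S2]{Ste}.

\begin{thm}\label{cotlar}
If finitely many symmetric matrices $B_j$ satisfy $\|B_jB_k\|_{\op}\le\gamma(j-k)^2$ with $\gamma\ge0$, then $\|\sum_jB_j\|_{\op}\le\sum_{k\in\Z}\gamma(k)$.
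\end{thm}

Part (1) of the last theorem is Maruyama's theorem \cite{Mar} combined with Wiener's lemma. Part (2) is due to Taqqu \cite{Taq}.

\begin{thm}\label{classical}
Let $(Y_t)$ be a centered stationary Gaussian sequence with covariance $R$.
\begin{enumerate}
\item It is ergodic if and only if $\sum_{k=0}^{n-1}R(k)^2=o(n)$.
\item If $R$ is regularly varying with index $2H-2$, where $\frac34<H<1$, then the standardized sums $\sum_{t\le n}Y_t^2$ converge in law to $\nu_H$.
\end{enumerate}
\end{thm}

For Karamata's theorem and Potter's bounds we refer to \cite[Section 1.5]{BGT}.

\section{Proof of the Criterion}
Hypothesis~\ref{hyp} is in force in this section. Let $R$ be the covariance of $Y$. Write $j(n)$ for the index of the cell containing $n$, and put $r_{mn}=\E F_mF_n$. The constants in Lemmas~\ref{corr} and \ref{orth} and in Propositions~\ref{upper} and \ref{lower} depend only on $\theta$.

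\begin{lem}\label{corr}
We have $s_n^2\asymp\|T_n\|_{\HS}^2\asymp n\ell(n)$ and
\begin{equation}\label{rmn}
r_{mn}\asymp2^{-|j(m)-j(n)|/2}.
\end{equation}
There is an integer $j_0\ge0$ such that
\begin{equation}\label{mono}
j(m)\le j(n)+j_0\quad\text{whenever }m\le n .
\end{equation}
\end{lem}

\begin{proof}
Let $\Sigma_n=(R(s-t))_{1\le s,t\le n}$. The spectral measure of $Y$ has density $|1-\theta e^{-i\lambda}|^{-2}$ with respect to that of $\xi$. Hence, in the order of symmetric matrices,
\begin{equation}\label{order}
(1+\theta)^{-2}T_n\le\Sigma_n\le(1-\theta)^{-2}T_n .
\end{equation}
The ordered eigenvalues satisfy the same inequalities, so $s_n^2=2\|\Sigma_n\|_{\HS}^2\asymp\|T_n\|_{\HS}^2$.

Let $v$ be either $\rho$ or $R$. Put $\ell_v(n)=\sum_{k=0}^{n-1}v(k)^2$ and $h_v(n)=(\sum_{s,t=1}^nv(s-t)^2)^{1/2}$. Since $\sqrt2\,h_v(n)$ is the standard deviation of a sum of $n$ consecutive squares, the triangle inequality gives $h_v(2n)\le2h_v(n)$. Summing by rows gives $h_v(n)^2\le2n\ell_v(n)$ and $h_v(2n)^2\ge n\ell_v(n)$. Therefore
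\[
\tfrac14n\ell_v(n)\le h_v(n)^2\le2n\ell_v(n),\qquad \ell_v(2n)\le16\,\ell_v(n).
\]
This proves the first assertion and shows that $\ell_R\asymp\ell$.

For $1\le s\le n$, the sum $\sum_{t=1}^nR(s-t)^2$ lies between $\ell_R(\lceil n/2\rceil)$ and $2\ell_R(n)$. So for $m\le n$,
\[
r_{mn}=\frac2{s_ms_n}\sum_{s=1}^m\sum_{t=1}^nR(s-t)^2\asymp\frac{m\ell(n)}{\sqrt{m\ell(m)\,n\ell(n)}}=\sqrt{\frac{q(m)}{q(n)}}\asymp2^{(j(m)-j(n))/2}.
\]
As $r_{mn}\le1$, we obtain \eqref{mono}, and then \eqref{rmn}.
\end{proof}

\begin{lem}\label{transfer}
The estimator $\tilde\theta_n$ is strongly consistent, and $G_n-F_n\to0$ in probability. Almost surely, $\mu_n$ converges weakly if and only if $\mu_n'=D_n^{-1}\sum_{k\le n}d_k\delta_{F_k}$ does, and the limits agree. If convergence has positive probability, then it has probability one and the limit is deterministic.
\end{lem}

\begin{proof}
We use an elementary fact. If $a_n\to1$ and $b_n\to0$, then the weighted empirical measures of a real sequence $(x_n)$ converge weakly if and only if those of $(a_nx_n+b_n)$ do, with the same limit. This follows from tightness and $D_n\to\infty$, by testing against bounded Lipschitz functions.

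Since $\ell_R\asymp\ell$, the sequence $Y$ is ergodic by Theorem~\ref{classical}. We have $X_t=Y_t-\theta^tY_0$, so $\zeta_n=\sum_{t\le n}(X_t^2-Y_t^2)$ satisfies $\sup_n|\zeta_n|\in L^2$. The ergodic theorem gives
\begin{equation}\label{Delta}
\Delta_n:=\frac1n\sum_{t=1}^nX_t^2-f(\theta)=\frac{s_nF_n+\zeta_n}n\to0\quad\text{a.s.}
\end{equation}
Hence $\tilde\theta_n\to\theta$ almost surely. By the mean value theorem, $G_n=a_n(F_n+\zeta_n/s_n)$ for large $n$, where $a_n\to1$ almost surely. Since $s_n\ge c\sqrt n$, all assertions but the last follow.

Shifting $Y$ by one step changes $F_n$ by $(Y_{n+1}^2-Y_1^2)/s_n$, which tends to zero almost surely. Thus the event that $\mu_n'$ converges, and the limit on this event, are shift invariant up to null sets. Ergodicity gives the last assertion.
\end{proof}

Each estimate below involves finitely many indices, say $n\le M$. We may then write $(Y_1,\dots,Y_M)=\Sigma_M^{1/2}g$ and
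\[
F_n=\langle g,A_ng\rangle-\tr A_n,\qquad A_n=s_n^{-1}\Sigma_M^{1/2}\Pi_n\Sigma_M^{1/2}\ge0,
\]
where $\Pi_n$ is the projection on the first $n$ coordinates. We have $2\tr(A_mA_n)=r_{mn}$ and, by \eqref{order},
\begin{equation}\label{opA}
\|A_n\|_{\op}=\|\Sigma_n\|_{\op}/s_n\asymp\kappa_n .
\end{equation}

\begin{lem}\label{orth}
For all $m,n$ and $0\le t\le1$,
\[
\|A_mA_n\|_{\HS}+\E|\langle A_mg,A_ng_t\rangle|\le C\,2^{-|j(m)-j(n)|/4}.
\]
\end{lem}

\begin{proof}
The eigenvalues of $A_n$ lie in $[0,1]$, so $A_n^2\le A_n$. Hence
\[
\|A_mA_n\|_{\HS}^2=\tr(A_m^2A_n^2)\le\tr(A_mA_n^2)\le\tr(A_mA_n)=r_{mn}/2 .
\]
Furthermore,
\begin{align*}
\E\langle A_mg,A_ng_t\rangle^2&=t^2\,\E\langle g,A_mA_ng\rangle^2+(1-t^2)\|A_mA_n\|_{\HS}^2\\
&\le(\tr A_mA_n)^2+2\|A_mA_n\|_{\HS}^2\le2r_{mn}.
\end{align*}
Now apply \eqref{rmn}.
\end{proof}

The next two propositions give upper and lower bounds of the same exponential order for the deviations of an average.

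\begin{prop}\label{upper}
Let $N\ge1$. Let $\omega$ be a finitely supported nonnegative measure on the positive integers, of total mass at most $1$, which gives mass at most $1/N$ to each cell. Let $\varphi\in C^1(\R)$ with $|\varphi'|\le1$, and put $\Phi=\sum_n\omega(n)\varphi(F_n)$. Then, for $0<\eps<1$,
\[
P(|\Phi-\E\Phi|>\eps)\le C\exp(-c\,\eps^2N).
\]
\end{prop}

\begin{proof}
We have $|\nabla\Phi|\le2\Lambda$, where
\[
\Lambda(g)=\max_{|u_n|\le1}\Big|\sum_n\omega(n)u_nA_ng\Big|.
\]
By Lemma~\ref{orth} with $t=1$,
\[
\E\Lambda^2\le\sum_{m,n}\omega(m)\omega(n)\,\E|\langle A_mg,A_ng\rangle|\le C\sum_{j,k}\omega(\cC_j)\omega(\cC_k)2^{-|j-k|/4}\le\frac CN .
\]
Put $B_j=\sum_{n\in\cC_j}\omega(n)A_n$ and $B=\sum_jB_j$. Since $A_n\ge0$, every matrix $\sum_n\omega(n)u_nA_n$ with $|u_n|\le1$ lies between $-B$ and $B$. So $\Lambda$ is Lipschitz with constant $\|B\|_{\op}$. Lemma~\ref{orth} gives $\|B_jB_k\|_{\op}\le CN^{-2}2^{-|j-k|/4}$, and Theorem~\ref{cotlar} yields $\|B\|_{\op}\le C/N$.

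Apply \eqref{pisier} first to $\Lambda$ and then to $\Phi$. For $p\ge2$ this gives
\[
\|\Lambda\|_p\le C\Big(\frac1{\sqrt N}+\frac{\sqrt p}N\Big),\qquad
\|\Phi-\E\Phi\|_p\le C\Big(\sqrt{\frac pN}+\frac pN\Big).
\]
Take $p=c\,\eps^2N$, with $c$ so small that the last bound is at most $\eps/e$. If $p\ge2$, Markov's inequality bounds the probability by $e^{-p}$. If $p<2$, the bound $e^{2-p}$ is trivial.
\end{proof}

From now on let $\psi(x)=\log(1+e^x)$. This function is smooth and convex, with $0<\psi'<1$ and $0<\psi(x)\le1+|x|$.

\begin{prop}\label{lower}
There are $a,b\in(0,1)$ with the following property. Let $\pi$ be a finitely supported probability measure on the positive integers, and suppose that some $N$ cells together have mass at least $\eps>0$. Then $\Psi=\sum_n\pi(n)\psi(F_n)$ satisfies
\[
P\Big(\Psi\le\E\Psi-\frac{a\eps}2\Big)\ge\frac{a\eps}5\,b^N .
\]
\end{prop}

\begin{proof}
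The Hessian of $g\mapsto\psi(F_n)$ is
\[
2\psi'(F_n)A_n+4\psi''(F_n)(A_ng)(A_ng)^{\top}\ge2\psi'(F_n)A_n\ge0 .
\]
Thus $\psi(F_n)$ is a convex function of $g$, and it is clearly even. Two Gaussian integrations by parts give
\[
\Cov(\psi(F_n),F_m)=\E\tr\big(A_m\nabla^2[\psi(F_n)]\big)\ge r_{mn}\,\E\psi'(F_n)\ge\tfrac34\psi'(-2)\,r_{mn},
\]
where the last step uses Chebyshev's inequality.

Let $\omega$ be a probability measure on a single cell. Put $U=\sum_n\omega(n)\psi(F_n)$, $W=U-\E U$ and $V=\sum_n\omega(n)F_n$. By \eqref{rmn}, $\Cov(U,V)\ge c$. Since $\|V\|_2\le1$, we get $\|W\|_2\ge c$. Also $\|W\|_4\le C$ by Theorem~\ref{chaos}. H\"older's inequality $\|W\|_2^3\le\|W\|_1\|W\|_4^2$ now gives $\E W_-=\frac12\|W\|_1\ge2a$ for a constant $a\in(0,1)$. By the Cauchy-Schwarz inequality, $2a\le a+\|W\|_2\,P(W\le-a)^{1/2}$. Hence, for a constant $b\in(0,1)$,
\begin{equation}\label{onecell}
P(U\le\E U-a)\ge b .
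\end{equation}

We may assume that the $N$ given cells have positive masses $w_1,\dots,w_N$. Write $\Psi=\sum_{k=1}^Nw_kU_k+\Psi_0$, where $U_k$ is the average over the $k$th of these cells and $\Psi_0$ is the contribution of the other cells. We have $\Psi_0\ge0$ and $\E\Psi_0\le2$, so Markov's inequality gives
\begin{equation}\label{rest}
P\Big(\Psi_0\le\E\Psi_0+\frac{a\eps}2\Big)\ge\frac{a\eps/2}{2+a\eps/2}\ge\frac{a\eps}5 .
\end{equation}
The $N$ events \eqref{onecell} for $U_1,\dots,U_N$ and the event \eqref{rest} are sublevel sets of even convex functions of $g$. By Theorem~\ref{gci}, their intersection has probability at least $a\eps b^N/5$. On this intersection, $\Psi-\E\Psi\le-a\eps+a\eps/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $K$ be a positive integer. Among any $N$ cells, the heaviest $\lceil N/K\rceil$ carry at least the fraction $1/K$ of their mass. Thus
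\begin{equation}\label{scale}
N_i(\eps/K)\le N_i(\eps)/K+1 .
\end{equation}
It follows that (B) is equivalent to
\begin{equation}\label{Bc}
\sum_i\exp(-cN_i(\eps))<\infty\quad\text{for all }c>0\text{ and }\eps\in(0,1).
\end{equation}
By Lemma~\ref{transfer}, we may work with $\mu_n'$ in place of $\mu_n$.

\smallskip
\emph{First, we prove sufficiency.} Assume (A) and (B). Let $\varphi\in C^1(\R)$ with $|\varphi|\le1$ and $|\varphi'|\le1$. For $0\le u\le1$ put
\[
\Phi_i(u)=\sum_{n\in\cB_i,\ D_n\le(1+u)2^i}\pi_i(n)\big(\varphi(F_n)-\E\varphi(F_n)\big).
\]
Fix $u$ and $\eps$. The $N_i(\eps)-1$ cells of largest $\pi_i$-mass have total mass less than $\eps$, so they contribute at most $2\eps$ to $|\Phi_i(u)|$. Each remaining cell has mass at most $1/N_i(\eps)$. Proposition~\ref{upper} gives
\[
P(|\Phi_i(u)|>3\eps)\le C\exp(-c\,\eps^2N_i(\eps)).
\]
By \eqref{Bc} and the Borel-Cantelli lemma, almost surely $\Phi_i(u)\to0$ for every rational $u$.

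Since $d_n/D_n\to0$, the $\pi_i$-mass of $\{n:(1+u)2^i<D_n\le(1+u')2^i\}$ tends to $u'-u$ for $0\le u<u'\le1$. So the convergence of $\Phi_i(u)$ is uniform in $u$. Summing over the blocks, whose weights are asymptotic to $2^i$, we obtain
\[
\frac1{D_n}\sum_{k=1}^nd_k\big(\varphi(F_k)-\E\varphi(F_k)\big)\to0\quad\text{a.s.}
\]
Use (A) and let $\varphi$ run through a countable convergence determining family. This gives $\mu_n'\to\nu$ almost surely.

\smallskip
\emph{Second, we prove necessity.} Assume that $\mu_n'\to\nu$ almost surely. Taking expectations gives (A). Taking differences at the ends of the blocks shows that $\sum_n\pi_i(n)\delta_{F_n}\to\nu$ almost surely, and that $\sum_n\pi_i(n)\mathrm{Law}(F_n)\to\nu$. Put $\Psi_i=\sum_n\pi_i(n)\psi(F_n)$. Since $\psi$ is continuous and nonnegative, $\liminf_i\Psi_i\ge\int\psi\,d\nu$ almost surely. Since $\psi$ grows linearly and $\E F_n^2=1$, we also have $\E\Psi_i\to\int\psi\,d\nu<\infty$. Therefore
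\begin{equation}\label{liminf}
\liminf_{i\to\infty}(\Psi_i-\E\Psi_i)\ge0\quad\text{a.s.}
\end{equation}

Suppose that the series in (B) diverges for some $\eps_0$. Let $a,b$ be the constants of Proposition~\ref{lower}, which do not depend on $\eps$. Choose an integer $K$ with $e^{K-1}b^2>1$, and put $\eps=\eps_0/K$ and $I_N=\{i:N_i(\eps)=N\}$. By \eqref{scale},
\begin{equation}\label{diverge}
\sum_{N\ge1}|I_N|e^{-KN}=\sum_ie^{-KN_i(\eps)}\ge e^{-K}\sum_ie^{-N_i(\eps_0)}=\infty .
\end{equation}
Take a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,-a\eps/2]$ and to $0$ on $[-a\eps/4,\infty)$. Let $\chi_i=\chi(\Psi_i-\E\Psi_i)$. By \eqref{liminf},
\begin{equation}\label{eventually}
\text{almost surely, }\chi_i=0\text{ for all large }i .
\end{equation}
On the other hand, Proposition~\ref{lower} gives $\E\chi_i\ge a\eps b^N/5$ for $i\in I_N$. As $\E\chi_i\to0$, each $I_N$ is finite. Hence $N_i(\eps)\to\infty$ and, by \eqref{diverge},
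\begin{equation}\label{many}
|I_N|\ge e^{(K-1)N}\quad\text{for infinitely many }N .
\end{equation}

We now bound the covariances of the $\chi_i$. Let $j_i^-$ and $j_i^+$ be the minimum and maximum of $j(n)$ over $\cB_i$. For large $i$, the block $\cB_i$ meets at least $j_0+2$ cells, so $j_i^+\ge j_i^-+j_0+1$. By \eqref{mono}, $j_{i+1}^-\ge j_i^+-j_0$. Consequently $j_{i+1}^+\ge j_i^++1$, and
\[
j_k^--j_i^+\ge k-i-1-j_0\quad\text{for large }i\text{ and }k>i .
\]
The identity \eqref{covid} and Lemma~\ref{orth} then give
\[
|\Cov(\chi_i,\chi_k)|\le4\|\chi'\|_\infty^2\sum_{m,n}\pi_i(m)\pi_k(n)\int_0^1\E|\langle A_mg,A_ng_t\rangle|\,dt\le C\,2^{-(k-i)/4},
\]
where $C$ may depend on the fixed number $\eps$.

For large $N$, the sum $W_N=\sum_{i\in I_N}\chi_i$ thus has variance at most $C|I_N|$ and mean at least $c|I_N|b^N$. Along the sequence in \eqref{many}, Chebyshev's inequality gives
\[
P(W_N=0)\le\frac C{|I_N|b^{2N}}\le C(e^{K-1}b^2)^{-N}\to0 .
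\]
The sets $I_N$ are disjoint, so \eqref{eventually} implies $P(W_N=0)\to1$. This contradiction proves (B). Together with the last assertion of Lemma~\ref{transfer}, it also shows that $(\mu_n)$ almost surely has no weak limit when (B) fails.

\smallskip
\emph{Third, let $\nu=\mathcal N(0,1)$.} By Theorem~\ref{chaos}, \eqref{opA} and $2\tr A_n^2=1$,
\begin{equation}\label{kappa}
c\kappa_n^4\le\E F_n^4-3\le C\kappa_n^2,\qquad d_{TV}(F_n,Z)\le C\kappa_n .
\end{equation}
The eighth moments are bounded, so (A) implies the first condition in \eqref{fourth}. This implies the second by \eqref{kappa} and Jensen's inequality. The second implies (A) by \eqref{kappa}.
\end{proof}

\section{Proofs of the Thresholds for the Noise and the Weights}
We will use the bounds
\begin{equation}\label{opbounds}
\frac1n\sum_{s,t=1}^n\rho(s-t)\le\|T_n\|_{\op}\le2\sum_{k=0}^{n-1}|\rho(k)|,\qquad
\kappa_n\asymp\frac{\|T_n\|_{\op}}{\sqrt{n\ell(n)}} .
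\end{equation}
They follow by testing on the constant vector, by bounding the row sums, and from Lemma~\ref{corr}.

\begin{proof}[Proof of Theorem~\ref{logthm}]
Assume that $\ell(n)=n^{o(1)}$, and put $y_k=|\rho(k)|/\sqrt{\ell(k+1)}$. Then $y_0=1$, and $y_k^2\le\log(\ell(k+1)/\ell(k))$ for $k\ge1$. By \eqref{opbounds} and Hardy's inequality,
\[
\sum_{n=1}^N\frac{\kappa_n^2}n\le C\sum_{n=1}^N\Big(\frac1n\sum_{k=0}^{n-1}y_k\Big)^2\le C\sum_{k=0}^{N-1}y_k^2\le C(1+\log\ell(N))=o(\log N).
\]
The Cauchy-Schwarz inequality gives the second condition in \eqref{fourth}.

To check (B), fix $i$. For each cell that meets $\cB_i$, let $m_j\le n_j$ be the least and greatest elements of $\cC_j\cap\cB_i$. Since $n=q(n)\ell(n)$,
\[
\sum_{n\in\cC_j\cap\cB_i}\frac1n\le1+\log\frac{n_j}{m_j}\le2+\log\frac{\ell(n_j)}{\ell(m_j)} .
\]
By \eqref{mono}, every $n\in[m_j,n_j]$ satisfies $|j(n)-j|\le j_0$. So no integer belongs to more than $2j_0+1$ of these intervals. As $\ell$ is nondecreasing, the weight of any $N$ cells within $\cB_i$ is at most
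\[
2N+(2j_0+1)\log\ell(\max\cB_i)=2N+o(2^i).
\]
Hence $N_i(\eps)\ge\eps2^i/3$ for large $i$. Thus (B) holds, and Theorem~\ref{main} gives the ASCLT.

Conversely, let $\rho$ be eventually nonincreasing. Since $\ell(n)=o(n)$, it eventually decreases to zero. For large $n$, the lower bound in \eqref{opbounds} is at least $n\rho(n)/2-C$. As $\|T_n\|_{\op}\ge1$, we get $0\le n\rho(n)\le C\|T_n\|_{\op}$. Therefore, for large $n$,
\[
\log\frac{\ell(n+1)}{\ell(n)}\le\frac{\rho(n)^2}{\ell(n)}\le C\frac{\kappa_n^2}n\le C\frac{\kappa_n}n .
\]
If the ASCLT holds, we sum over $n$ and use \eqref{fourth} to obtain $\log\ell(n)=o(\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{weights}]
First, $F_n$ converges in law to $\nu_H$, so that (A) holds for all weights. Indeed, for $H\le\frac34$, Karamata's theorem and \eqref{opbounds} give $\kappa_n^2\le Cn\rho(n)^2/\ell(n)\to0$, and we apply \eqref{kappa}. For $H>\frac34$, Potter's bounds and dominated convergence give
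\[
R(k)=\frac1{1-\theta^2}\sum_{m\in\Z}\theta^{|m|}\rho(k-m)\sim\frac{\rho(k)}{(1-\theta)^2},
\]
and Theorem~\ref{classical}(2) applies.

Second, we compute (B). Put $e_n=nd_n/D_n$ and $n_i=\min\cB_i$. The sequence $e_n$ is eventually positive and bounded, and $\pi_i(n)\asymp e_n/n$ on $\cB_i$. By Karamata's theorem, $q$ is regularly varying with the positive index $\min(1,4-4H)$. Hence each cell lies in an interval of the form $[m,Cm]$, and $\pi_i(\cC_j)\le Ce_{n_i}$. In the other direction,
\[
e_{n_{i+1}}\log\frac{n_{i+1}}{n_i}\le\sum_{n\in\cB_i}\frac{e_n}n\le C .
\]
For $m\le n$ we have $-j_0\le j(n)-j(m)\le1+\log_2(n/m)$. So $\cB_i$ meets at most $C/e_{n_{i+1}}$ cells. We conclude that, for large $i$,
\[
c\,\eps/e_{n_i}\le N_i(\eps)\le C/e_{n_{i+1}} .
\]
By \eqref{Bc}, condition (B) holds if and only if $\sum_i\exp(-c/e_{n_i})<\infty$ for every $c>0$.

The terms of this series are eventually nonincreasing, so its convergence implies $i\exp(-c/e_{n_i})\to0$. If this holds for every $c>0$, then $e_{n_i}\log i\to0$. Conversely, $e_{n_i}\log i\to0$ makes the series converge for every $c>0$. Finally, $\log\log D_n\sim\log i$ and $e_n\le e_{n_i}$ on $\cB_i$. Hence $e_{n_i}\log i\to0$ is equivalent to \eqref{kolm}.
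\end{proof}

\section{The Counterexamples}\label{sec:ex}
The noise of Theorem~\ref{counter} has spectral mass close to many rational frequencies with prime denominators. This way of obtaining Fourier decay is borrowed from Kaufman \cite{Kau}. The large number of frequencies gives asymptotic normality. Each peak is so narrow that the effective sample size stays constant, up to a bounded factor, over a long range of $n$.

\begin{proof}[Proof of Theorem~\ref{counter}]
Take a large integer $Q_1$, and put $Q_{j+1}=Q_j^4$ and $M_j=Q_j^{2+2\eta}<Q_j^3$. By the prime number theorem, we can choose a set $P_j$ of $\lfloor Q_j^{1-\eta}\rfloor$ primes in $[Q_j,2Q_j]$. Define
\[
\gamma_j(k)=\frac1{Q_j}\Big(1-\frac{|k|}{M_j}\Big)_+\sum_{p\in P_j}\mathbf 1_{\{p\mid k\}},\qquad
\rho=z\Big(\rho_0+\sum_{j\ge1}\gamma_j\Big),
\]
where $z$ is chosen so that $\rho(0)=1$. The triangle function and the functions $\mathbf 1_{\{p\mid k\}}$ are positive definite, and $\sum_j\gamma_j(0)\le\sum_jQ_j^{-\eta}<\infty$. Hence $\rho$ is a covariance function.

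\smallskip
\emph{First, we prove} (i). For $k\ge1$, we have $\gamma_j(k)=0$ unless $Q_j\le k<M_j$, and these ranges are disjoint. In the $j$th range, at most two primes of $P_j$ divide $k$. Thus
\[
\gamma_j(k)\le2/Q_j\le2k^{-1/(2+2\eta)}\le2k^{-1/2+\eta}.
\]
Since $H<\frac34$, we have $0<\rho_0(k)\le Ck^{-1/2-\alpha}$ for some $\alpha\in(0,\frac12)$. This proves the bound in (i). It also gives $\ell(n)\le Cn^{2\eta}$, and so Hypothesis~\ref{hyp} holds.

Let $Q_j\le n<Q_{j+1}$. For $i\le j$ put
\[
y_i=\min(n,M_i),\qquad x_i=y_iQ_i^{-2-\eta}.
\]
Since $y_i\le Q_i^3$, we have $y_iQ_i^{-\eta}\le y_i^{1-\eta/3}$. The rapid growth of $M_i$ gives $\sum_{i\le j}y_i^u\le C_un^u$ for every $u>0$.

The number of pairs $(p,k)$ with $p\in P_i$, $1\le k\le y$ and $p\mid k$ is at most $yQ_i^{-\eta}$. It is at least $c\,yQ_i^{-\eta}$ when $y\ge2Q_i$. In particular, the number of exceptional lags in $[1,n]$ is at most $\sum_{i\le j}y_iQ_i^{-\eta}\le Cn^{1-\eta/3}$. This completes (i).

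\smallskip
\emph{Second, we prove} (ii). The upper count of pairs gives
\[
\sum_{k=1}^{n-1}\gamma_i(k)\le y_iQ_i^{-1-\eta}=\sqrt{x_i}\sqrt{y_iQ_i^{-\eta}}\le\sqrt{x_i}\,y_i^{1/2-\eta/6},\qquad
\sum_{k=1}^{n-1}\gamma_i(k)^2\le2x_i .
\]
If $y_i\ge4Q_i$, the lower count with $y=y_i/2$ shows that $\sum_{k=1}^{n-1}\gamma_i(k)^2\ge cx_i$. If $y_i<4Q_i$, then $x_i\le4/Q_i$. As $\rho_0$ is positive and square summable, it follows that
\begin{equation}\label{ellex}
\ell(n)\asymp1+\sum_{i\le j}x_i .
\end{equation}
By \eqref{opbounds},
\[
\|T_n\|_{\op}\le Cn^{1/2-\alpha}+C\sqrt{\ell(n)}\,n^{1/2-\eta/6},\qquad
\kappa_n\le C(n^{-\alpha}+n^{-\eta/6}).
\]
Hence $d_{TV}(F_n,Z)\le Cn^{-c}$ by \eqref{kappa}.

Strong consistency is part of Lemma~\ref{transfer}. The variable $\Delta_n$ of \eqref{Delta} satisfies $\|\Delta_n\|_2\le Cs_n/n\le Cn^{-1/4}$. For a small constant $c_0>0$, Taylor's formula for $f^{-1}$ gives
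\[
|G_n-F_n|\le\frac{|\zeta_n|}{s_n}+C\frac{n\Delta_n^2}{s_n}\quad\text{on the event }\{|\Delta_n|\le c_0\}.
\]
The right side has expectation $O(n^{-1/4})$, and the complementary event has probability $O(n^{-1/2})$. Thus $P(|G_n-F_n|>n^{-1/8})=O(n^{-1/8})$. Now (ii) follows from
\[
\sup_x|P(G_n\le x)-P(Z\le x)|\le d_{TV}(F_n,Z)+P(|G_n-F_n|>n^{-1/8})+n^{-1/8}.
\]

\emph{Third, we prove} (iii). Consider the window
\[
J_j=\{n:Q_j^{2+3\eta/2}\le n\le Q_j^{2+2\eta}\}.
\]
For $n\in J_j$ we have $x_j=nQ_j^{-2-\eta}\ge Q_j^{\eta/2}$, while $\sum_{i<j}x_i=\sum_{i<j}Q_i^\eta\le CQ_j^{\eta/4}$. By \eqref{ellex},
\[
q(n)\asymp Q_j^{2+\eta}\quad\text{for all }n\in J_j .
\]
So the number of cells that meet $J_j$ is bounded independently of $j$.

For $d_n=1/n$, the weight of $J_j$ is asymptotic to $\frac\eta2\log Q_j$. For large $j$, the window meets at most two blocks, each of weight at most $(2+2\eta+o(1))\log Q_j$. One of them therefore satisfies $\pi_i(J_j)\ge\eta/12$. Hence $N_i(\eta/12)$ is bounded along an infinite sequence of indices $i$. Condition (B) fails, and Theorem~\ref{main} gives (iii).
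\end{proof}

\begin{proof}[Proof of Example~\ref{ex1}]
The function $\rho$ is nonnegative and positive definite. Put $n_j=4^{j^2}$. By Minkowski's inequality,
\[
\ell(n_j)^{1/2}\le C\sum_{i\le j}2^i+C\,2^{j^2}\sum_{i>j}2^{i-i^2}\le C\,2^j .
\]
As $\ell$ is nondecreasing, $\ell(n)=n^{o(1)}$, and Theorem~\ref{logthm} gives the ASCLT. Keeping only the $j$th term of $\rho$ in the lower bound of \eqref{opbounds}, we get $\|T_{n_j}\|_{\op}\ge c\,2^j\sqrt{n_j}$. So $\kappa_{n_j}\ge c$, and $\E F_n^4$ does not tend to $3$ by \eqref{kappa}. Since the eighth moments are bounded, $F_n$ does not converge in law to $Z$. By Lemma~\ref{transfer}, neither does $G_n$.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex2}]
Again $\rho$ is nonnegative and positive definite, and $\rho(0)=1$. Let $M_{j-1}\le n<M_j$. Then $n\ge16^{j-1}$, and $M_i\le16^{i-j+1}n$ for $i<j$. Hence
\begin{align*}
\ell(n)^{1/2}&\le1+\sum_{i\ge1}\big(8^{-i}\min(n,M_i)\big)^{1/2}\le C(n8^{-j})^{1/2},\\
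\sum_{k=0}^{n-1}\rho(k)&\le1+\sum_{i\ge1}4^{-i}\min(n,M_i)\le Cn4^{-j}.
\end{align*}
The multiples of $2^j$ in $[0,n/2]$ give $\ell(n)\ge cn8^{-j}$. Thus $q(n)\asymp8^j$ and $\kappa_n\le C2^{-j/2}$. So Hypothesis~\ref{hyp} holds, and $G_n\to Z$ in law by \eqref{kappa} and Lemma~\ref{transfer}.

Each cell meets a bounded number of the intervals $[M_{j-1},M_j)$, and each of these intervals meets a bounded number of cells. We have
\[
\log(M_j/M_{j-1})\sim(\log j)^{-\beta}\log M_j .
\]
If $[M_{j-1},M_j)$ meets $\cB_i$, then $\log M_j\asymp2^i$ and $\log j\sim\log i$. The logarithmic weight of this interval is then of order $2^i(\log i)^{-\beta}$. Therefore, for large $i$,
\[
c\,\eps(\log i)^\beta\le N_i(\eps)\le C(\log i)^\beta .
\]
By \eqref{Bc}, condition (B) holds if and only if $\beta>1$. Theorem~\ref{main} completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AN} E. Azmoodeh and I. Nourdin, Almost sure limit theorems on Wiener chaos: the non-central case, \emph{Electron. Commun. Probab.} 24 (2019).

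\bibitem{BNT} B. Bercu, I. Nourdin and M. S. Taqqu, Almost sure central limit theorems on the Wiener space, \emph{Stochastic Process. Appl.} 120 (2010), 1607--1628.

\bibitem{BC} I. Berkes and E. Cs\'aki, A universal result in almost sure central limit theory, \emph{Stochastic Process. Appl.} 94 (2001), 105--134.

\bibitem{BD} I. Berkes and H. Dehling, Some limit theorems in log density, \emph{Ann. Probab.} 21 (1993), 1640--1670.

\bibitem{BDM} I. Berkes, H. Dehling and T. F. M\'ori, Counterexamples related to the a.s.\ central limit theorem, \emph{Studia Sci. Math. Hungar.} 26 (1991), 153--164.

\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels, \emph{Regular Variation}, Cambridge University Press, 1987.

\bibitem{Bro} G. A. Brosamler, An almost everywhere central limit theorem, \emph{Math. Proc. Cambridge Philos. Soc.} 104 (1988), 561--574.

\bibitem{CTL} Y. Chen, L. Tian and Y. Li, Second moment estimator for an AR(1) model driven by a long memory Gaussian noise, arXiv:2008.12443 (2020).

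\bibitem{Hor} S. H\"ormann, Critical behavior in almost sure central limit theory, \emph{J. Theoret. Probab.} 20 (2007), 613--636.

\bibitem{HPS} C. Houdr\'e, V. P\'erez-Abreu and D. Surgailis, Interpolation, correlation identities, and inequalities for infinitely divisible variables, \emph{J. Fourier Anal. Appl.} 4 (1998), 651--668.

\bibitem{Kau} R. Kaufman, On the theorem of Jarn\'ik and Besicovitch, \emph{Acta Arith.} 39 (1981), 265--267.

\bibitem{LM} R. Lata{\l}a and D. Matlak, Royen's proof of the Gaussian correlation inequality, in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2169, Springer, 2017, 265--275.

\bibitem{Lif} M. A. Lifshits, On the difference between CLT and ASCLT, \emph{Zap. Nauchn. Sem. POMI} 260 (1999).

\bibitem{MRZ} L. Maini, M. Rossi and G. Zheng, Almost sure central limit theorems via chaos expansions and related results, arXiv:2502.00759 (2025).

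\bibitem{Mar} G. Maruyama, The harmonic analysis of stationary stochastic processes, \emph{Mem. Fac. Sci. Kyushu Univ. Ser. A} 4 (1949), 45--106.

\bibitem{NP} I. Nourdin and G. Peccati, \emph{Normal Approximations with Malliavin Calculus: From Stein's Method to Universality}, Cambridge University Press, 2012.

\bibitem{Pis} G. Pisier, Probabilistic methods in the geometry of Banach spaces, in \emph{Probability and Analysis}, Lecture Notes in Math. 1206, Springer, 1986, 167--241.

\bibitem{Roy} T. Royen, A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions, \emph{Far East J. Theor. Stat.} 48 (2014), 139--145.

\bibitem{Sch} P. Schatte, On strong versions of the central limit theorem, \emph{Math. Nachr.} 137 (1988), 249--256.

\bibitem{Ste} E. M. Stein, \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}, Princeton University Press, 1993.

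\bibitem{Taq} M. S. Taqqu, Weak convergence to fractional Brownian motion and to the Rosenblatt process, \emph{Z. Wahrsch. Verw. Gebiete} 31 (1975), 287--302.

\end{thebibliography}

\end{document}
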